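# Oracle-Efficient Private Synthetic Data with Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an oracle-efficient algorithm for differentially private synthetic data whose error on each query shrinks with the true answer. For $n$ records in $\{0,1\}^d$, every query $q$ in the workload is answered to within $\widetilde O\big(\sqrt{q(D)\,a}+a\big)$. Here $a=\sqrt d/(n\varepsilon)$ under approximate privacy and $a=d/(n\varepsilon)$ under pure privacy. Privacy holds however the optimization oracle behaves.

The algorithms FEM and sepFEM of Vietri, Tian, Bun, Steinke and Wu guarantee errors $\widetilde O(d^{3/4}/\sqrt{n\varepsilon})$ and $\widetilde O(d^{5/8}/\sqrt{n\varepsilon})$ under approximate privacy. Our bound is at worst $\widetilde O(d^{1/4}/\sqrt{n\varepsilon})$, and on queries that few records satisfy it decays as $1/n$. Earlier relative-error algorithms for general workloads take time exponential in $d$. We also give a simpler algorithm with pure privacy, additive error and small logarithmic factors.

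## 1 Introduction

Let $D$ be a dataset of $n$ records from $\mathcal X=\{0,1\}^d$, and let $\mathcal Q$ be a workload of $k$ statistical queries. Private synthetic data release asks for a differentially private distribution $\widehat D$ over $\mathcal X$ with $q(\widehat D)\approx q(D)$ for all $q\in\mathcal Q$. The task is cryptographically hard in general (Ullman and Vadhan, 2011). *Oracle-efficient* algorithms therefore hand the hard part to a solver for a non-private optimization problem. Vietri et al. (2020) gave three such algorithms, FEM, sepFEM and DQRS, which stay private even when the solver is wrong.

Their guarantees fall short of the statistical optimum, and they are the same for every query. The second point matters because most cells of a large marginal table hold few people. An error of $\sqrt n$ in every count says nothing about such cells. Ghazi et al. (2025) showed that small counts can be preserved far more accurately, but their algorithm PREM stores a weight for each of the $2^d$ possible records. We show that a solver is enough.

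**Overview of our results.** Our main algorithm, RelDQ, is $(\varepsilon,\delta)$-differentially private for any given $\delta\ge0$. With probability $1-\beta$, every $q\in\mathcal Q$ satisfies

$$|q(\widehat D)-q(D)|\le\widetilde O\Big(\sqrt{q(D)\,a}+a\Big),\qquad a=\frac{\sqrt{d\,\min\{d,\ln(1/\delta)\}}}{n\varepsilon},$$

where $\widetilde O$ hides a fixed power of $\ln(nk/\beta)$ (Theorems 6 and 7). It needs no separator set, and it asks the oracle only to minimize sums of workload queries.

The hidden power is large. Our second algorithm, PureDQ, gives up relative error in exchange for small logarithmic factors. For constant $\beta$ and $\ln k\le d$, its maximum error is $O(d^{1/2}\ln^{3/4}k/\sqrt{n\varepsilon})$ with $\delta=0$ (Theorem 8). Throughout that range this is at most the bound that FEM attains with $\delta>0$.

**Table 1: Error on a query with true answer $p$.** Logarithms in $n,k,1/\delta,1/\beta$ are omitted, and $\zeta$ is a parameter of PREM.

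| Algorithm | Error | Pure privacy | Oracle-efficient |
|---|---|---|---|
| MWEM | $d^{1/4}/(n\varepsilon)^{1/2}$ | no | no |
| Zou (2026) | $d^{1/2}/(n\varepsilon)^{1/2}$ | yes | no |
| PREM | $\zeta p+d^{1/2}/(\zeta n\varepsilon)$ | no | no |
| DualQuery | $d^{1/6}/(n\varepsilon)^{1/3}$ | no | yes |
| DQRS | $d^{1/5}/(n\varepsilon)^{2/5}$ | no | yes |
| FEM | $d^{3/4}/(n\varepsilon)^{1/2}$ | no | yes |
| sepFEM | $d^{5/8}/(n\varepsilon)^{1/2}$ | no | yes |
| **PureDQ** | $d^{1/2}/(n\varepsilon)^{1/2}$ | yes | yes |
| **RelDQ** | $p^{1/2}d^{1/4}/(n\varepsilon)^{1/2}+d^{1/2}/(n\varepsilon)$ | no | yes |
| **RelDQ** | $p^{1/2}d^{1/2}/(n\varepsilon)^{1/2}+d/(n\varepsilon)$ | yes | yes |

Like DualQuery, RelDQ privately samples badly answered queries and lets the oracle fit them. Learning counts of size $u$ to accuracy $E$ takes about $dnu/E^2$ samples. A typical record satisfies only a $u/n$ fraction of them, so its privacy loss does not grow with $n$. Some records satisfy many more and must be *ejected*. Ejection changes the counts, which changes the sampling distribution, which can expose further records. PREM can delete the same region from its explicit histogram. Our oracle offers no such operation.

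We instead estimate the contribution of the ejected records recursively and add it back. The recursive estimate must be more accurate than the outer one, which is affordable only if the ejected counts are much smaller. There are two cases.

- If the ejected records contribute noticeably to the average query, we set them aside and restart. This happens only polylogarithmically often.
- Otherwise we find a small set of queries outside which *every* ejected count is tiny, and we postpone those queries. Finding this set is a one-sided problem. Ejection is harmless there, so it needs no recursion.

The privacy cost then falls geometrically with the depth of the recursion.

### 1.1 Additional related work

The game view of query release comes from Hsu et al. (2013) and from DualQuery (Gaboardi et al., 2014). Neel et al. (2019) formalized privacy under a faulty oracle. Without computational limits, the optimal additive error is attained by private multiplicative weights and MWEM (Hardt and Rothblum, 2010; Hardt et al., 2012). Under pure privacy, the square-root rate was obtained by Fitzsimons (2026), and by Zou (2026) in time polynomial in $2^d$.

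Ghazi et al. (2026) give efficient additive-error algorithms for workloads of bounded treewidth, with a cube-root rate under pure privacy when queries are many. Their dynamic program implements our oracle, so both of our algorithms run in polynomial time on those workloads.

We use several known ideas:

- Reweighting queries is the boosting method of Dwork et al. (2010).
- Our first estimate in each phase is the projection mechanism of Nikolov et al. (2013).
- Retiring records that have been used too often appears in Kaplan et al. (2021), Feldman and Zrnic (2021), and PREM. PREM also handles a constant fraction of the records at a time.
- Obtaining pure privacy from a curvature bound and sparse input noise is due to Zou (2026). Lemma 4 adapts that argument so that the curvature may grow with the slope.

PureDQ is a fairly direct combination of boosting with Zou's smoothing. The main new contribution is the recursion of Section 4.

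## 2 Preliminaries

A query is a function $q:\mathcal X\to[0,1]$, and $q(D)$ is its average over $D$. We assume that $\mathcal Q$ contains $1-q$ whenever it contains $q$. Throughout, $n,k\ge2$, $0<\varepsilon\le1$, $0\le\delta\le1/2$ and $0<\beta\le1/2$.

**Definition 2.1 (Differential privacy).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(D)\in B]\le e^\varepsilon\Pr[\mathcal M(D')\in B]+\delta$ for every event $B$ and all $D,D'$ that differ by replacing one record.

**Definition 2.2 (Oracle).** Given a list $q_1,\dots,q_r\in\mathcal Q$, the oracle returns an $x\in\mathcal X$ minimizing $\sum_iq_i(x)$.

This is the oracle of Vietri et al. with its linear perturbation set to zero. It minimizes any real combination $\sum_qc_qq(x)$ to within $\xi$: round the coefficients to multiples of $\xi/(2k)$, negate the queries with negative coefficients, and list each with the resulting multiplicity.

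**Definition 2.3 (Robust privacy).** An algorithm is *robustly $(\varepsilon,\delta)$-private* if its output and oracle calls are jointly $(\varepsilon,\delta)$-differentially private whenever the oracle is replaced by a procedure that sees only those calls. The procedure may be randomized and stateful. A missing answer is replaced by a fixed record.

Accuracy statements assume a correct oracle. Running times count real arithmetic, query evaluations, oracle calls and draws from standard distributions.

It is convenient to work with counts. Let $h$ be the histogram of $D$. For a *region* $S\subseteq\mathcal X$ and a function $f$, put

$$N_f(S)=\sum_{x\in S}h(x)f(x),\qquad N(S)=\sum_{x\in S}h(x).$$

These definitions make sense for every $h\in\mathbb R^{\mathcal X}$. Regions are stored as lists of membership tests and are never enumerated. The count vectors of fractional datasets of size at most $m$ form the convex set

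$$K_m=\Big\{\Big(\sum_xw(x)q(x)\Big)_{q\in\mathcal Q}\ :\ w\ge0,\ \sum_xw(x)\le m\Big\}.$$

We use two Chernoff bounds for a sum $Y$ of independent $[0,1]$ variables with mean $\mu$. They are $\Pr[Y\ge r]\le2^{-r}$ for $r\ge6\mu$, and $\Pr[Y\le\mu/2]\le e^{-\mu/8}$.

## 3 Tools for the Query Release Game

The data player uses the oracle and sees only released values. The query player is the only one who reads $D$. This section describes their moves, and Appendix A gives the proofs.

### 3.1 The data player

**Lemma 1 (From intervals to synthetic data).** Let $0<\xi\le n$, and suppose intervals $I_q\ni nq(D)$ are given for all $q\in\mathcal Q$. With $O(n^2\ln k/\xi^2)$ oracle calls and no access to $D$, one can find a distribution $\widehat D$ such that every $nq(\widehat D)$ is within $\xi$ of $I_q$.

**Lemma 2 (Least squares).** Let $f(z)=\sum_jw_j\operatorname{dist}(z_{q_j},I_j)^2$, where the $I_j$ are closed intervals and the weights $w_j\ge0$ sum to $W$. Then $f$ can be minimized over $K_m$ to within $\xi$ with $O(1+Wm^2/\xi)$ oracle calls.

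**Lemma 3 (Generalization).** There is an absolute constant $C_1$ with the following property. Fix a distribution $\lambda$ on queries, a sign $\sigma$, numbers $0<\tau\le\min\{m,u\}$ and thresholds $t_q\le3u$. Let $\hat\lambda$ be the empirical distribution of $s\ge C_1(dmu/\tau^2+\ln(1/\beta'))$ independent draws from $\lambda$. With probability at least $1-\beta'$, every $z\in K_m$ satisfies

$$\lambda\{q:\sigma(z_q-t_q)\le-\tau\}\le\hat\lambda\{q:\sigma(z_q-t_q)<\tau\}+0.03 .$$

### 3.2 The query player

Fix $\Lambda\ge2$. A *step* is a mechanism defined for all $h\in\mathbb R^{\mathcal X}$ whose output density $p_h(\omega)$ is positive, bounded and smooth in $h$. It has *cost* $\eta$ if, for all $h,x,\omega$, the function $\ell(t)=\ln p_{h+t\mathbf 1_x}(\omega)$ satisfies

$$|\ell''|\le\frac{\eta}{6\Lambda}\big(\eta+|\ell'|\big).\tag{1}$$

To *smooth* the step, first perturb each coordinate of $h$ independently with probability $e^{-\Lambda}$, by Laplace noise of scale $1/\eta$. We do this only when $\Lambda\ge d$. It is then efficient: draw the number of perturbed coordinates, and choose that many uniformly. With probability at least $1-e^{d-\Lambda}$, no coordinate is perturbed.

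**Lemma 4 (Privacy of a step).** Consider a step of cost $\eta\le1$, and any $h$ and $x$.

(a) With probability at least $1-e^{-\Lambda}$ over $\omega\sim p_h$, we have $|\ln(p_h(\omega)/p_{h\pm\mathbf 1_x}(\omega))|\le6\eta$.

(b) For the smoothed step, the corresponding quantity is at most $5\eta$ for every $\omega$.

We need two kinds of step on a region $S$.

- A **measurement** releases $N_{f_1}(S),\dots,N_{f_r}(S)$ with independent Gaussian noise of standard deviation $\nu$.
- A **capped draw** has a query set $P$, a sign $\sigma$, offsets $r_q$, and parameters $\gamma,b>0$. It samples a prescribed number of queries $q_1,q_2,\dots$ from $P$. With $\psi(y)=1/(1+e^{-y})$, it uses
$$\Pr[q_t=q\mid q_1,\dots,q_{t-1}]\propto\psi\big(\gamma(\sigma N_q(S_t)+r_q)\big),\qquad S_t=\Big\{x\in S:\sum_{i<t}q_i(x)\le72b\Big\}.$$

**Lemma 5 (Costs).** If $\sum_if_i(x)^2\le V$ on $S$, the measurement has cost $\sqrt{6\Lambda V}/\nu$. If $b\ge\Lambda$, the capped draw has cost $40\gamma\sqrt{\Lambda b}$, however many queries it samples.

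## 4 RelDQ: An Oracle-Efficient Framework for Relative Error

For a sufficiently large absolute constant $C_0$, set

$$L=\lceil C_0\ln(nk/\beta)\rceil,\qquad \Delta=d+L,\qquad \Lambda=\min\{d,\ln(1/\delta)\}+L,$$

$$\Gamma=\sqrt{\Delta\Lambda},\qquad A=2L^{60}\,\Gamma/\varepsilon .$$

If $\ln(1/\delta)\ge d$, and in particular if $\delta=0$, every step is smoothed with fresh noise. Otherwise no step is smoothed. If $n<64A$, the algorithm outputs a fixed record and both theorems below are trivial. We therefore assume $n\ge64A$.

The basic routine, Sweep, starts from estimates $\theta$ that are good on average. It drops a few queries, so that no remaining query has a large error in direction $\sigma$. A *plain* sweep ignores the records it ejects. A *repaired* sweep replaces them by estimates of their counts.

> **Algorithm 1: Sweep$(S,P,\theta,\sigma,m,u,\tau,\kappa)$**
>
> Set $\gamma=2L/\tau$, $b=4L^{36}\Delta u^2/\tau^2$ and $c=0\in\mathbb R^P$. Let $s$ be the least power of two that is at least $L\Delta mu/\tau^2$. Repeat for $L$ rounds:
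>
> 1. For $j=1,2,4,\dots,s$:
>    - Make a capped draw of $q_1,\dots,q_j$ from $P$ on the region $S$, with weights $\psi\big(\gamma[\sigma(N_q(S_t)+c_q-\theta_q)-5\tau]\big)$.
>    - Eject $H=\{x\in S:\sum_tq_t(x)\ge b\}$, setting $S\leftarrow S\setminus H$.
>    - In a repaired sweep, set $(P,\hat y)\leftarrow\mathrm{Repair}(H,P)$ and add $\hat y_q$ to $c_q$ for each $q\in P$.
> 2. Using the last draw, find $z\in K_m$ that minimizes, to within $\tau^2/100$,
> $$f(z)=\frac1\kappa\sum_{q\in P}(z_q-\theta_q)^2+\frac1s\sum_{t=1}^s\big(4\tau-\sigma(z_{q_t}-\theta_{q_t})\big)_+^2 .$$
> 3. Let $F=\{q\in P:\sigma(z_q-\theta_q)>\tau\}$. If $|F|\le\kappa$, set $P\leftarrow P\setminus F$.

The next routine, Peel, finds a region $C$ that accounts for a large share of the records, and estimates its counts on almost all queries. Repair is local to Peel and shares its parameters.

> **Algorithm 2: Peel$(T,P,m,u,E)$**
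>
> Set $\tau=E/L$, $\kappa=|P|/L^6$, $\bar q=\frac1{|P|}\sum_{q\in P}q$ and $C=\{x\in T:\bar q(x)\le4u/m\}$. Make up to $L^{33}$ attempts:
>
> 1. Measure $(N_q(C))_{q\in P}$ with $\nu=\frac{\tau^2}{20L^8}\sqrt{|P|/(\Delta mu)}$, obtaining $\tilde y$. Minimize $\frac1{|P|}\sum_{q\in P}(z_q-\tilde y_q)^2$ over $K_m$ to within $\tau^2/(2L^8)$. Clip $z$ to $[0,u]$ to obtain $\theta$.
> 2. Set $P'=P$. For $\sigma=+1$ and then $\sigma=-1$, run a repaired Sweep$(C,P',\theta,\sigma,m,u,\tau,\kappa)$ and replace $P'$ by the surviving queries. Both sweeps start from all of $C$.
> 3. If Repair aborted the attempt, remove from $C$ every region ejected by these sweeps and start the next attempt. Otherwise return $(C,P',\theta)$.
>
> If every attempt is aborted, return $(\emptyset,P,0)$.
>
> **Repair$(H,P')$**
>
> 1. Measure $N_{\bar q}(H)$ with $\nu=u/L^{34}$. If the result exceeds $2u/L^{33}$, abort the attempt.
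> 2. Set $G=H$ and $\tau'=u/L^{13}$. For $m'=n,n/2,n/4,\dots$ while $m'\ge\tau'$: run a plain Sweep$(G,P',0,+1,m',u,\tau',\kappa)$, replace $P'$ by the surviving queries, and replace $G$ by the union of the regions that this sweep ejected.
> 3. Return $P'$ and Release$(H,P',u/L^{12},E/L^5)$.

Release estimates counts that are at most $u$ to within $E$.

> **Algorithm 3: Release$(S,P,u,E)$**
>
> If $u\le E$, return zero for every query. Otherwise repeat the following pass until $P$ is empty:
>
> 1. Set $T=S$, $P'=P$ and $\hat y=0$.
> 2. For $m=n,n/2,n/4,\dots$ while $m\ge E/L$: set $(C,P',\theta)\leftarrow\mathrm{Peel}(T,P',m,u,E)$, set $T\leftarrow T\setminus C$, and add $\theta$ to $\hat y$ on $P'$.
> 3. Report $\hat y_q$ for each $q\in P'$, and set $P\leftarrow P\setminus P'$.

> **Algorithm 4: RelDQ**
>
> 1. Set $P=\mathcal Q$. For $u=n,n/2,n/4,\dots$ while $u\ge64A$: let $E=\sqrt{Au}$ and $\hat y=\mathrm{Release}(\mathcal X,P,u,E)$. Each $q\in P$ with $\hat y_q>u/4$ receives the interval $I_q=[\hat y_q-E,\hat y_q+E]$ and leaves $P$.
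> 2. Each remaining query receives $I_q=[0,64A]$.
> 3. Output the distribution given by Lemma 1 with $\xi=1$.

**Theorem 6 (Privacy).** RelDQ is robustly $(\varepsilon,\delta)$-private.

*Proof.* The algorithm is defined on datasets of any size, with $n$ as a parameter. The region and parameters of each step are determined by earlier outputs and oracle answers. Appendix B.1 establishes two facts about every possible run. There are at most $n^7$ steps (Lemma 9). For each $x\in\mathcal X$, the steps whose region contains $x$ have total cost at most $\varepsilon/12$ (Lemma 10).

Compare two histograms that differ by $\mathbf 1_x$. Given the past, oracle answers and steps whose region omits $x$ have the same law under both. If the steps are smoothed, Lemma 4(b) therefore bounds the log-likelihood ratio of every transcript by $\varepsilon/2$. If they are not, Lemma 4(a) gives the same bound, under either histogram, except with probability $n^7e^{-\Lambda}\le\delta/4$.

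A replacement is one deletion followed by one insertion. The resulting parameters are $\varepsilon$ and $(1+e^{\varepsilon/2})\delta/4\le\delta$. ∎

**Theorem 7 (Accuracy).** RelDQ makes $\mathrm{poly}(n)$ oracle calls and runs in expected time $\mathrm{poly}(n,d,k)$. With probability at least $1-\beta$, every $q\in\mathcal Q$ satisfies

$$|q(\widehat D)-q(D)|\le6\sqrt{\min\{q(D),1-q(D)\}\cdot\frac An}+\frac{65A}{n}.$$

The proof is in Appendix B. The inequality $6\sqrt{py}\le\zeta p+9y/\zeta$ turns this into the type of guarantee studied by Ghazi et al. (2025).

**Corollary 7.1 (Relative error).** On the same event, for all $q\in\mathcal Q$ and all $\zeta\in(0,1]$,

$$|q(\widehat D)-q(D)|\le\zeta\,q(D)+\frac{74A}{\zeta n}.$$

**Remark.** In the high-dimensional regime with many queries, maximum error $\alpha$ requires $\widetilde\Omega(\sqrt d/(\varepsilon\alpha^2))$ records under approximate privacy (Bun et al., 2018; Lyu and Talwar, 2025). Under pure privacy it requires $\widetilde\Omega(d/(\varepsilon\alpha^2))$ records (Hardt, 2011). Take a hard instance with $pn$ records, and pad it with copies of a new record on which its queries vanish. Their answers become at most $p$, and the error bound becomes $p\cdot\widetilde\Omega(\sqrt{a/p})=\widetilde\Omega(\sqrt{pa})$. So wherever these lower bounds apply to $pn$ records, Theorem 7 is tight up to logarithms, even among inefficient algorithms.

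## 5 PureDQ: Pure Privacy with Small Logarithmic Factors

For additive error, no record has to be ejected. In this section, let $R$ be the least odd integer above $8\ln k$, and set

$$\Lambda=d+\ln(4R/\beta),\qquad\tau=C_2R^{3/4}\sqrt{\Lambda n/\varepsilon},\qquad s=\lceil2C_1\Lambda n^2/\tau^2\rceil,\qquad\nu=\tau/100,$$

where $C_2$ is a large constant. If $\tau>n$, output a fixed record. Let $\phi(t)=t^2/(1+t^2)$.

> **Algorithm 5: PureDQ**
>
> 1. Perturb the histogram once, as in the smoothing of a step of cost $\varepsilon/10$. Write $N_q$ for the resulting count $N_q(\mathcal X)$.
> 2. For $r=1,\dots,R$:
>    - Draw $s$ independent queries from $\lambda_r(q)\propto\exp\sum_{j<r}\phi\big((N_q-z_q^j)/(30\tau)\big)$.
>    - Measure each of their counts with Gaussian noise of standard deviation $\nu$.
>    - Find $z^r\in K_n$ minimizing the mean squared distance to these measurements, to within $2\nu^2$.
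> 3. Let $I_q$ be the interval of radius $30\tau$ around the median of $z_q^1,\dots,z_q^R$. Apply Lemma 1 with $\xi=\tau$.

**Theorem 8.** PureDQ is robustly $(\varepsilon,0)$-private. With probability at least $1-\beta$, its maximum error is at most

$$\alpha=\frac{61\tau}{n}=O\left(\frac{\sqrt{d+\ln(R/\beta)}\;\ln^{3/4}k}{\sqrt{n\varepsilon}}\right).$$

It makes $O(\ln k/\alpha^2)$ oracle calls and runs in expected time $\mathrm{poly}(n,d,k)$.

At equal accuracy, the number of calls has the same order as for DQRS. The proof is in Appendix C.

## 6 Conclusion and Future Work

Up to logarithmic factors, an untrusted optimization oracle suffices for the best possible accuracy at every size of answer, under both pure and approximate privacy. The results are theoretical and we report no experiments. The power $L^{60}$ has not been optimized, and RelDQ is not practical as stated. Reducing this power is the most immediate question. Another is to avoid enumerating the workload, so that exponentially many queries can be handled.

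## A Missing Proofs in Section 3

**Proof of Lemma 1.** Clip the endpoints of the intervals to $[0,n]$. Give the query player $2k$ actions, whose payoffs against $x$ are $nq(x)-\max I_q$ and $\min I_q-nq(x)$. Against the empirical distribution of $D$, every action has payoff at most zero. Hence, for each mixture of actions, the oracle finds a response with payoff at most $\xi/2$.

Multiplicative weights has average regret $O(n\sqrt{\ln k/T})$ after $T$ rounds (Freund and Schapire, 1997). Run it until this is at most $\xi/2$. Against the uniform distribution on the responses, every action then has payoff at most $\xi$. ∎

**Proof of Lemma 2.** We use the Frank–Wolfe method (see Jaggi, 2013), starting from $z_0=0$. The set $K_m$ is the convex hull of $0$ and the vectors $(mq(x))_q$. So one oracle call finds $v\in K_m$ minimizing $\langle\nabla f(z_t),v\rangle$ to within $\xi/2$. Put $z_{t+1}=z_t+\rho_t(v-z_t)$ with $\rho_t=2/(t+2)$.

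The squared distance to an interval is convex and has a 2-Lipschitz derivative. Therefore $g_t=f(z_t)-\min_{K_m}f-\xi/2$ satisfies $g_{t+1}\le(1-\rho_t)g_t+\rho_t^2Wm^2$. By induction, $g_t\le4Wm^2/(t+2)$ for $t\ge1$. ∎

**Proof of Lemma 3.** We follow the margin argument of Schapire et al. (1998), keeping track of variances. Let $M=\lceil400mu/\tau^2\rceil$. For $z\in K_m$ with weights $w$, draw $x_1,\dots,x_M$ independently from $w/m$. Any missing mass goes to a null symbol on which all queries vanish.

Then $\tilde z_q=\frac mM\sum_iq(x_i)$ has mean $z_q$ and variance at most $mz_q/M$. If $r=|z_q-t_q|\ge\tau$, Chebyshev's inequality gives

$$\Pr[|\tilde z_q-z_q|\ge r]\le\frac mM\cdot\frac{3u+r}{r^2}\le\frac{4mu}{M\tau^2}\le0.01 .$$

Let $B(\tilde z)=\{q:\sigma(\tilde z_q-t_q)\le0\}$. Over all $z$, there are at most $(2^d+1)^M\le e^{2dM}$ such sets. By Hoeffding's inequality, all of them satisfy $\lambda(B)\le\hat\lambda(B)+0.01$, except with probability $e^{2dM-s/5000}\le\beta'$. On that event, averaging over $\tilde z$ gives

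$$\lambda\{\sigma(z_q-t_q)\le-\tau\}-0.01\le\mathbb E\,\lambda(B(\tilde z))\le\mathbb E\,\hat\lambda(B(\tilde z))+0.01\le\hat\lambda\{\sigma(z_q-t_q)<\tau\}+0.02 .\qquad∎$$

**Proof of Lemma 4.** Let $T=\Lambda/\eta\ge1$ and $v=|\ell'(0)|$. By (1), the function $\ln(\eta+|\ell'|)$ is $1/(6T)$-Lipschitz. Thus

$$0.7(\eta+v)\le\eta+|\ell'(t)|\le1.4(\eta+v)\qquad\text{for }|t|\le2T .$$

If $v<4\eta$, this gives $|\ell'|\le6\eta$ on $[-1,1]$. If $v\ge4\eta$, it gives $|\ell'|\ge v/2$ on $[-2T,2T]$. In that case, for one choice of sign,

$$\ell(\pm t)\ge\ell(0)+vt/2\qquad\text{for }0\le t\le2T .\tag{2}$$

(a) By (2), an output with $v\ge4\eta$ has $p_h(\omega)\le e^{-2\Lambda}\big(p_{h+T\mathbf 1_x}(\omega)+p_{h-T\mathbf 1_x}(\omega)\big)$. Such outputs have total probability at most $2e^{-2\Lambda}\le e^{-\Lambda}$. All other outputs satisfy the claimed bound.

(b) Fix the noise in all coordinates other than $x$, and let $\pi=e^{-\Lambda}$. After shifting coordinate $x$ by $r$, the density of $\omega$ is

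$$F(r)=(1-\pi)e^{\ell(r)}+\pi G(r),\qquad G(r)=\int e^{\ell(t)}\,\frac\eta2e^{-\eta|t-r|}\,dt .$$

Differentiating the kernel gives $|G'|\le\eta G$. So if $v<4\eta$, then $|F'(0)|\le4\eta F(0)$. If $v\ge4\eta$, integrating (2) over $[T,2T]$ gives

$$G(0)\ge e^{\ell(0)}\,\frac\Lambda2\,e^{\Lambda v/(4\eta)}\ge e^{\ell(0)}\,e^{\Lambda}\,\frac v{4\eta}.$$

Hence $ve^{\ell(0)}\le4\eta\pi G(0)$, and $|F'(0)|\le5\eta F(0)$. The base point was arbitrary, so $\ln F$ is $5\eta$-Lipschitz. Averaging over the other coordinates preserves the bound on the ratio. ∎

**Proof of Lemma 5.** Both steps have constant $\ell$ when $x\notin S$. For a measurement and $x\in S$, we have $|\ell''|=\sum_if_i(x)^2/\nu^2\le V/\nu^2$, which gives (1).

For a capped draw, fix the output. This fixes the regions $S_t$, and only the times $t$ with $x\in S_t$ contribute to the derivatives of $\ell$. For such $t$, let $g_{t,q}$ be the log-weight of $q$ as a function of $h(x)$. Since $|(\ln\psi)''|\le(\ln\psi)'\le1$, the numbers $v_{t,q}=\sigma g'_{t,q}$ satisfy

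$$0\le v_{t,q}\le\gamma q(x),\qquad|g''_{t,q}|\le\gamma v_{t,q}.$$

Let $\mathbb E_t$ denote expectation over $q$ under the law of the $t$-th sample. Put $Y=\sum_tv_{t,q_t}$ and $\bar Y=\sum_t\mathbb E_tv_{t,q}$. Then $\sigma\ell'=Y-\bar Y$, and the cap gives $Y\le\gamma(72b+1)\le73\gamma b$. Consequently

$$|\ell''|=\Big|\sum_t\big(g''_{t,q_t}-\mathbb E_tg''_{t,q}-\operatorname{Var}_tv_{t,q}\big)\Big|\le\gamma Y+2\gamma\bar Y\le219\gamma^2b+2\gamma|\ell'| .$$

For $\eta=40\gamma\sqrt{\Lambda b}$ and $b\ge\Lambda$, this implies (1). ∎

## B Missing Proofs in Section 4

### B.1 Bounds that hold on every run

This subsection makes no assumption about the data, the noise or the oracle. A call to Release is *nontrivial* if $u>E$.

**Lemma 9 (Size of a run).**

(a) Every nontrivial call has $E^2\ge Au$ and $n\ge u>E>A$. Each loop that halves $u$, $m$ or $m'$ has at most $L/6$ iterations. Each sweep makes at most $L^2$ draws of its own.

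(b) Peel returns $P'$ with $|P'|\ge(1-1/L)|P|$, and Release makes at most $L$ passes.

(c) A run has at most $n^7$ steps and $\mathrm{poly}(n)$ oracle calls.

*Proof.* (a) The ratio $E^2/u$ equals $A$ at the top level and is multiplied by $L^2$ in each recursive call. If $u>E$, then $E>E^2/u\ge A$. In particular $\tau,\tau'\ge1$, so each halving loop has at most $\log_2n+1\le L/6$ iterations. Since $A\le n$, we have $L\le n$ and $\Delta\le n^2$. Hence $s\le2n^5$, and a round makes at most $L$ draws.

(b) A sweep drops at most $L\kappa$ queries in its line 3. An attempt has at most two repaired sweeps and $2L^2\cdot L/6$ plain sweeps. Together they drop at most $L^4\kappa\le|P|/L$ queries. A pass therefore reports at least a fraction $(1-1/L)^{L/6}\ge5/6$ of the remaining queries.

(c) Leaving aside deeper calls, a nontrivial call makes at most $L^{38}$ recursive calls and $L^{42}$ steps. Each recursive call divides $u/E$ by $L^7$, so nontrivial calls at depth $j$ exist only if $L^{7j}\le n$. Each top-level call thus leads to at most $2n^{38/7}\le2n^6$ nontrivial calls. The number of steps is at most $2L^{43}n^6\le n^7$.

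There is at most one least-squares problem per step. Each has $W\le L^6+1$, $m\le n$ and $\xi\ge1/100$. Lemmas 1 and 2, with $\ln k\le n$, now bound the number of oracle calls. ∎

**Lemma 10 (Cost to one record).** Every step has cost at most $1$. For each $x\in\mathcal X$, the steps whose region contains $x$ have total cost at most $\varepsilon/12$.

*Proof.* For a nontrivial call, let $U=\Gamma u/E^2$. Then $\Gamma u/\tau^2=L^2U$, and $u>E$ gives $\Gamma/u\le U$ and $\Gamma u/\tau'^2\le L^{26}U$. By Lemma 5, one draw in a sweep with parameter $\tau$ costs $160L^{19}\Gamma u/\tau^2$. In line 1 of Peel we may take $V=4|P|u/m$. This gives the following bounds.

| Operation | Cost at most |
|---|---|
| Measurement in line 1 of Peel | $100L^{10}U$ |
| Own draws of a repaired sweep | $L^{24}U$ |
| Measurement in line 1 of Repair | $L^{35}U$ |
| All plain sweeps of one Repair | $L^{49}U$ |

Each is at most $1$, because $U\le\Gamma/A$.

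Within one Peel, $x$ belongs to at most two of the regions passed to Repair. Indeed, each repaired sweep ejects $x$ at most once. After an attempt that ejects $x$, either Peel returns or $x$ leaves $C$. Apart from recursive calls, one Peel therefore charges $x$ at most

$$L^{33}(100L^{10}+2L^{24})U+2(L^{35}+L^{49})U\le3L^{57}U .$$

We claim that a call to Release charges $x$ at most $L^{59}U$ in total, and nothing if $x$ is outside its region. The second part holds because all regions used by the call are subsets of its own. For the first part, the call runs Peel at most $L^2/6$ times. So $x$ is in the region of at most $L^2/3$ of its recursive calls, each with parameter $U/L^2$. By induction, the total is at most $L^{59}U/2+L^{59}U/3$, which proves the claim.

There are at most $L/6$ top-level calls, each with $U=\Gamma/A$. Together they charge at most $L^{60}\Gamma/(6A)=\varepsilon/12$. ∎

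### B.2 Accuracy

Now assume that the oracle is correct. The proofs below attach a few *failure events* to each step. Given the past, their total probability is at most $5ne^{-L}$ per step. For a smoothed step, one failure event is that some coordinate is perturbed, which has probability at most $e^{-L}$. Otherwise the step runs on the true histogram. By Lemma 9, some failure occurs with probability at most $5n^8e^{-L}\le\beta$.

**Lemma 11 (Sweep).** Consider a sweep made by the algorithm, with initial region $S^0$ and initial query set $P^0$. Suppose that $N(S^0)\le m$, that $N_q(S^0),\theta_q\in[0,u]$ for all $q\in P^0$, and that

$$\sum_{q\in P^0}\big(N_q(S^0)-\theta_q\big)^2\le\kappa\tau^2/100 .\tag{3}$$

Then the sweep ejects at most $m/L^{34}$ records of $D$, even if it is aborted. Barring failure, the following also hold.

(a) If the sweep is plain and its final region is $S^*$, every surviving query has $N_q(S^*)<5\tau$.

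(b) Suppose that the sweep is repaired and not aborted, and that each Repair estimates $N_q(H)$ to within $\tau/L^4$ on the queries it returns. Then every surviving query has $\sigma(N_q(S^0)-\theta_q)<5\tau$.

*Proof.* Call $\sum_tq_t(x)$ the *load* of $x$ in a draw. A draw of $j$ queries puts total load at most $ju$ on the records in $S$, so it ejects at most $ju/b$ of them. The sweep samples fewer than $2Ls\le4L^2\Delta mu/\tau^2$ queries. Multiplying by $u/b$ gives the first claim.

*The potential.* In a plain sweep let $y_q=N_q(S)$, where $S$ is the current region. In a repaired sweep let $y_q=N_q(S^0)$. Define

$$w_q=\mathbf 1[q\in P]\cdot\psi\big(\gamma[\sigma(y_q-\theta_q)-5\tau]\big),\qquad\Phi=\sum_qw_q .$$

Plain sweeps have $\sigma=+1$ and $\theta=0$. So in both cases each $w_q$ is nonincreasing in time, and

$$\sigma(y_q-\theta_q)\le\sigma\big(N_q(S^0)-\theta_q\big).\tag{4}$$

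Both (a) and (b) follow once $\Phi<1/2=\psi(0)$. Initially $\Phi\le k$. It therefore suffices to show that a round starting with $\Phi=\Phi_0\ge1/2$ ends with $\Phi\le\Phi_0/2$. We follow the round while $\Phi>\Phi_0/2$, since otherwise we are done.

Let $\lambda_j$ be the law of the first query in the draw of size $j$. At the start of that draw,

$$\gamma\,|N_q(S)+c_q-y_q|\le\gamma L^2\cdot\tau/L^4\le0.1\qquad\text{for }q\in P .$$

Since $\ln\psi$ is 1-Lipschitz, $\lambda_j(q)$ is within a factor $e^{0.2}$ of $w_q/\Phi$. The weights only decrease and $\Phi$ has not halved, so

$$\lambda_{2j}(q)\le2e^{0.4}\lambda_j(q)\le3\lambda_j(q).\tag{5}$$

*No record reaches the cap.* Let $\mu_j(x)=j\,\mathbb E_{q\sim\lambda_j}q(x)$. We show by induction that $\mu_j(x)\le12b$ for every record $x$ of $D$ that is in $S$ at the start of the draw of size $j$. This is clear for $j=1$.

Assume it for $j$. Couple the draw with $j$ independent samples from $\lambda_j$, so that they agree until some such record has load above $72b$. In the independent sample, a given record exceeds that load with probability at most $2^{-72b}$. A record with $\mu_j(x)>2b$ has load below $b$ with probability at most $e^{-b/4}$. These are failure events, of total probability at most $2ne^{-L}$.

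Barring them, the draw equals the independent sample, and each record that stays has $\mu_j(x)\le2b$. By (5), it then has $\mu_{2j}(x)\le12b$.

*The fit removes most of the weight.* Consider the last draw, with $y$ taken at its start. A query with $\sigma(y_q-\theta_q)<4\tau$ has $w_q\le e^{-2L}$, and $\Phi>1/4$. So the independent sample contains such a query with probability at most $5ske^{-2L}\le e^{-L}$. This is a failure event.

The final failure event is that the conclusion of Lemma 3 fails for this sample, with $t_q=\theta_q+2\sigma\tau$. It has probability at most $e^{-L}$, because $\tau\le\min\{m,u\}$ in every sweep and $L\ge C_1$.

The vector $(N_q(S^0))_q$ lies in $K_m$. By (4), it makes the second sum in $f$ vanish. By (3), its value under $f$ is at most $\tau^2/100$. Hence the computed $z$ has $f(z)\le\tau^2/50$.

The first sum in $f$ now shows that $|F|\le\kappa$, so $F$ is dropped. The second shows that at most a $0.02$ fraction of the sample has $\sigma(z_q-\theta_q)<3\tau$. By Lemma 3,

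$$\lambda_s\{q:\sigma(z_q-\theta_q)\le\tau\}\le0.05 .$$

Only such queries survive the round, so it ends with $\Phi\le0.05e^{0.2}\Phi_0\le\Phi_0/2$. ∎

**Lemma 12 (Projection).** In line 1 of Peel, suppose that $N(C)\le m$ and $N_q(C)\le u$ for all $q\in P$. Barring failure, $\sum_{q\in P}(\theta_q-N_q(C))^2\le\kappa\tau^2/100$.

*Proof.* Write $y_q=N_q(C)$ and $g=\tilde y-y$, and take inner products over $P$. Let $r^2=\frac1{|P|}\sum_{q\in P}(z_q-y_q)^2$ and $r_0=\tau/L^4\le u$. Comparing the objective at $z$ and at $y$ gives

$$r^2\le\frac2{|P|}\langle g,z-y\rangle+\frac{r_0^2}2 .$$

For each $x$, the Gaussian $\sum_qg_qq(x)$ has variance at most $\nu^2|P|\bar q(x)$. Outside a failure event of probability $2^{d+1}e^{-\Delta}\le2e^{-L}$, its absolute value is at most $\nu\sqrt{2\Delta|P|\bar q(x)}$ for every $x\in\mathcal X$.

The weights $w$ representing $z$ satisfy $\sum_xw(x)\le m$ and $\sum_xw(x)\bar q(x)=\frac1{|P|}\sum_{q\in P}z_q\le u+r$. By Cauchy–Schwarz,

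$$|\langle g,z\rangle|\le\nu\sqrt{2\Delta|P|m(u+r)} .$$

The same bound holds for $y$. Substituting the value of $\nu$ and putting $t=r/r_0\ge r/u$, we get

$$t^2\le\tfrac15\sqrt{2(1+t)}+\tfrac12 .$$

This forces $t<1$. Clipping cannot increase the error, and $|P|r_0^2=\kappa\tau^2/L^2$. ∎

**Lemma 13 (Release).** If a call to Release has $N_q(S)\le u$ for all $q\in P$, then, barring failure, it estimates each of these counts to within $E$.

*Proof.* The claim is immediate when $u\le E$. Otherwise, assume it by induction for the recursive calls. Consider a call to Peel with $N(T)\le m$, and let $P$ now denote its query set. All its regions are subsets of $S$, so their counts on $P$ are at most $u$.

*Repair is accurate.* In line 1 of Repair, noise of magnitude at least $u/L^{33}$ is a failure event, of probability at most $2e^{-L^2/2}$. Barring it, an abort implies $N_{\bar q}(H)>u/L^{33}$. If there is no abort, then $N_{\bar q}(H)\le3u/L^{33}$, and

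$$\sum_{q\in P}N_q(H)^2\le u|P|\,N_{\bar q}(H)\le\frac{3|P|u^2}{L^{33}}=\frac{3\kappa\tau'^2}{L}\le\frac{\kappa\tau'^2}{100}.$$

So (3) holds, with $\theta=0$ and parameter $\tau'$, for every subset of $H$. Lemma 11 therefore applies to the plain sweeps in turn, and its first claim maintains $N(G)\le m'$.

These sweeps partition $H$ into their final regions, of which there are at most $L/6$, and a remainder holding fewer than $\tau'$ records. By Lemma 11(a), each query that survives all of them has

$$N_q(H)\le\frac L6\cdot5\tau'+\tau'\le\frac u{L^{12}} .$$

This is the hypothesis of the recursive call. Its estimates are thus accurate to within $E/L^5=\tau/L^4$.

*Peel is accurate.* In each attempt, Lemma 12 gives (3) for both repaired sweeps. Each abort lowers $N_{\bar q}(C)$ by more than $u/L^{33}$, and this quantity starts at no more than $u$. So one of the $L^{33}$ attempts is not aborted. For that attempt, Lemma 11(b) with both signs gives

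$$|N_q(C)-\theta_q|<5\tau\qquad\text{for all }q\in P' .$$

By Markov's inequality, the initial choice of $C$ leaves out at most $m/4$ records of $T$. By Lemma 11, the aborted attempts remove at most $L^{33}\cdot2m/L^{34}\le m/4$ more. Hence $N(T\setminus C)\le m/2$.

*Each pass is accurate.* The last bound maintains $N(T)\le m$ through the loop in Release. A pass partitions $S$ into at most $L/6$ regions returned by Peel and a remainder holding fewer than $\tau$ records. Each reported estimate therefore has error at most $(L/6)\cdot5\tau+\tau\le E$. ∎

**Proof of Theorem 7.** Suppose no failure occurs. We show by induction that $nq(D)\le u$ for all $q\in P$ at each iteration of Algorithm 4. This holds for $u=n$. When it holds, Lemma 13 gives $|\hat y_q-nq(D)|\le E$, and $u\ge64A$ gives $E\le u/8$. A query that stays has $nq(D)\le3u/8\le u/2$, which continues the induction.

A query that leaves has $nq(D)\ge u/8$. Its interval contains $nq(D)$ and has length $2\sqrt{Au}\le6\sqrt{A\,nq(D)}$. A query that never leaves has $nq(D)\in[0,64A]$. Lemma 1 now gives

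$$n\,|q(\widehat D)-q(D)|\le6\sqrt{A\,nq(D)}+64A+1 .$$

The queries $q$ and $1-q$ have the same error, which yields the stated bound.

Lemma 9 bounds the numbers of steps and oracle calls. Each region is described by polynomially many tests, and these are evaluated only on records of $D$ and on perturbed coordinates. The lists sent to the oracle have length polynomial in $n$, $k$ and the magnitudes of the measurements. The expected running time is therefore polynomial. ∎

## C Missing Proofs in Section 5

**Proof of privacy for Theorem 8.** Fix the random coins of the oracle. Each $z^r$ is then a function of the queries and measurements released so far, and we may treat all of line 2 as one step.

We have $|\phi'|\le1$ and $|\phi''|\le2$. By the formula for $\ell''$ in the proof of Lemma 5, each sampled query contributes at most $(4R+R^2)/(30\tau)^2$ to $|\ell''|$. Each measurement contributes at most $1/\nu^2$. For large $C_2$,

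$$|\ell''|=O\Big(\frac{R^3s}{\tau^2}\Big)=O\Big(\frac{R^3\Lambda n^2}{\tau^4}\Big)\le\frac{(\varepsilon/10)^2}{6\Lambda}.$$

The step thus has cost $\varepsilon/10$. Applying Lemma 4(b) to one deletion and one insertion gives $(\varepsilon,0)$-privacy. Averaging over the oracle's coins preserves this. ∎

**Proof of accuracy for Theorem 8.** The histogram is unperturbed except with probability $\beta/(4R)$. In each round, the mean square of the noise is at most $2\nu^2$, except with probability $e^{-s/8}\le e^{-\Lambda}$. In that case $z^r$ is within $2\nu$ of the measurements and within $4\nu$ of the true counts, in root mean square over the sample. So at most a $0.0016$ fraction of the sample has $|z_q^r-N_q|>\tau$.

Apply Lemma 3 for both signs, with $m=u=n$, $t_q=N_q-2\sigma\tau$ and $\beta'=e^{-\Lambda}$. It gives

$$\lambda_r\{q:|z_q^r-N_q|\ge3\tau\}\le0.07 .$$

All these events hold together with probability at least $1-\beta$.

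Write $\phi_{q,r}=\phi((N_q-z_q^r)/(30\tau))$. Since $\phi\le0.01$ on $[-0.1,0.1]$ and $\phi\le1$ everywhere,

$$\mathbb E_{q\sim\lambda_r}e^{\phi_{q,r}}\le e^{0.01}+0.07(e-1)\le e^{1/8}.$$

Multiplying over the rounds gives $\sum_q\exp\big(\sum_r\phi_{q,r}\big)\le ke^{R/8}<e^{R/4}$. Hence $\sum_r\phi_{q,r}<R/4$ for every $q$.

A round with $|z_q^r-N_q|\ge30\tau$ contributes at least $1/2$ to this sum. Fewer than half of the rounds are of that kind, so $N_q\in I_q$. Lemma 1 then gives error at most $61\tau/n$. By Lemmas 1 and 2, the number of oracle calls is $O(Rn^2/\tau^2)=O(\ln k/\alpha^2)$. The running time is bounded as in the proof of Theorem 7. ∎
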